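# The price of propriety for node selection on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, the Resistance score of Hilfiker et al. (2026) turns the improper Error distance into a strictly proper scoring rule, losing only constant factors. We determine, up to iterated logarithms, how far this can be achieved on general graphs by any proper scoring rule. Two quantities compete: the *distortion* $D$ with which a rule reflects shortest-path distances, and its *sensitivity* $\Lambda$ to perturbations of the estimate. Without propriety, both can equal one. We construct graphs on $N$ nodes on which every proper rule has $D\Lambda=\Omega(\log N/(\log\log N)^3)$, and we give strictly proper rules that attain this trade-off on every graph, up to powers of $\log\log N$. For distortion $1+\varepsilon$, the optimal sensitivity is $\Theta(\varepsilon^{-1}\log N)$. It is attained by rescaling a new rule, the Soft-median score, which equals the Error distance on all point estimates. The classical obstruction for kernel scores does not suffice for these results: on expanders of logarithmic girth, kernel scores have distortion $\Omega(\log N)$, yet another strictly proper rule has bounded distortion and bounded sensitivity.

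## 1 Introduction

A probabilistic estimate of an unknown node, such as the source of an epidemic, should be judged by how close it comes to the true node. The obvious metric is the average Error distance, the expected number of hops between the true node and a node drawn from the estimate. It reflects the graph exactly and changes little when the estimate changes little. However, as Hilfiker et al. (2026) show, it is improper.

Hilfiker et al. propose two strictly proper kernel scores instead, the Resistance score and the Diffusion score. On trees, the Resistance score **(a)** agrees with the Error distance on point estimates and **(b)** is as stable as the average Error distance, up to a constant. On general graphs, (a) fails, and classical embedding theory shows that another choice of kernel cannot always restore it.

Kernel scores are only the quadratic members of the class of proper scoring rules. Could a non-quadratic rule achieve (a) and (b) on every graph? We show that it can achieve (a), but only at a growing cost in (b). The cost persists even if distances need only be approximated within a large factor.

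Our main contributions are:

- We prove a lower bound for **all** proper scoring rules. On suitable graphs, distortion times sensitivity is $\Omega(\log N/(\log\log N)^3)$ (Theorem 5.6 and Corollary 5.7).
- We introduce the strictly proper *Soft-median score*, which extends the Error distance exactly on every connected graph. After rescaling, it has distortion $1+\varepsilon$ and sensitivity $O(\varepsilon^{-1}\log N)$, and this is optimal (Theorem 6.3 and Proposition 5.2).
- We give a family of strictly proper rules that nearly attains the rest of the trade-off (Proposition 6.4).
- We show that there is no trade-off on graphs whose girth is proportional to their diameter, although kernel scores can perform badly on them (Proposition 6.5).

Section 2 states the problem and the main theorem. Section 3 provides background and Section 4 discusses related work. Section 5 contains the lower bounds and Section 6 the constructions. Section 7 discusses limitations and the remaining gaps.

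## 2 Problem Statement

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes and shortest-path distance $d$. An estimate is a distribution $p$ on $V$, and $e_j$ is the point mass at $j$. A scoring rule assigns a real penalty $S(p,i)$ to $p$ when the true node is $i$. Logarithms are to base 2, $[T]=\{1,\dots,T\}$ and $t_+=\max\{t,0\}$.

We write $\mathrm{tv}(p,q)=\frac12\|p-q\|_1$, and $\mathsf W$ for the 1-Wasserstein distance with respect to $d$. Then $\mathrm{tv}\le\mathsf W\le\operatorname{diam}(G)\,\mathrm{tv}$.

**Definition 2.1.** A scoring rule has *distortion at most $D$* if, for all $i,j,p$,
$$S(e_j,i)\le D\,d(i,j),\tag{1}$$
$$S(p,i)+S(p,j)\ge d(i,j).\tag{2}$$
It has *sensitivity at most $\Lambda$* if, for all $i,p,q$,
$$|S(p,i)-S(q,i)|\le\Lambda\operatorname{diam}(G)\,\mathrm{tv}(p,q).\tag{3}$$

Condition (1) says that a near miss is cheap. Condition (2) says that no estimate scores well against two distant nodes at once. Together they give $S(e_i,i)=0$ and
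$$d(i,j)\le S(e_j,i)\le D\,d(i,j),$$
so necessarily $D,\Lambda\ge1$. Condition (3) limits the effect of moving a small amount of probability mass. It is weaker than being $\Lambda$-Lipschitz with respect to $\mathsf W$.

**Average Error distance.** The improper rule $\sum_jp_jd(i,j)$ has $D=\Lambda=1$ on every graph. Any lower bound that grows with $N$ is therefore a cost of propriety.

**The Resistance score on trees.** On a tree,
$$S_{\rm res}(p,i)=\sum_jp_jd(i,j)-\frac12\sum_{j,k}p_jp_kd(j,k).$$
The rule $2S_{\rm res}$ has distortion at most 2, by the representation (5) below. It has sensitivity at most 4, since each of the two terms changes by at most $\operatorname{diam}(G)\,\mathrm{tv}(p,q)$.

Let $\Lambda^*(N,D)$ be the infimum of all $\Lambda$ such that every connected graph on $N$ nodes admits a proper rule with distortion at most $D$ and sensitivity at most $\Lambda$.

**Theorem 2.2.** There are constants $c,C>0$ such that the following holds for all sufficiently large $N$.

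1. For $2\le D\le\log N$,
$$\frac{c\log N}{D\,(\log D)^2\log\log N}\ \le\ \Lambda^*(N,D)\ \le\ C\min\Big\{1,\frac{\log\log N}{D}\Big\}\log N .$$
2. For $N^{-1/4}\le\varepsilon\le\frac12$,
$$\frac{c\log N}{\varepsilon}\ \le\ \Lambda^*(N,1+\varepsilon)\ \le\ \frac{C\log N}{\varepsilon}.$$

The upper bounds are attained by strictly proper rules.

## 3 Background on Proper Scoring Rules

The *entropy* of $S$ is $H(p)=\sum_ip_iS(p,i)$. The rule is *proper* if
$$H(p)\le\sum_ip_iS(q,i)\qquad\text{for all }p,q,\tag{4}$$
and *strictly proper* if equality forces $q=p$ (Gneiting and Raftery, 2007). The entropy of a proper rule is a minimum of linear functions, hence concave. The restriction of a proper rule to a subset of the outcomes is proper.

### 3.1 Scores from decision problems

Suppose each action $\alpha$ incurs a loss $\ell(\alpha,i)$, and let $\alpha_p$ minimise the expected loss under $p$. Then $S(p,i)=\ell(\alpha_p,i)$ satisfies (4) (Grünwald and Dawid, 2004). Adding a positive multiple of the Brier score $\mathrm{Br}(p,i)=\|p-e_i\|_2^2$ makes it strictly proper. We use three elementary facts, where $i\ne j$:
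$$\mathrm{Br}(e_j,i)=2,\qquad \mathrm{Br}(p,i)+\mathrm{Br}(p,j)\ge1,\qquad|\mathrm{Br}(p,i)-\mathrm{Br}(q,i)|\le4\,\mathrm{tv}(p,q).$$

### 3.2 Kernel scores

A proper kernel score with $S(e_i,i)=0$ has the form
$$S(p,i)=\Big\|\sum_jp_j\varphi(j)-\varphi(i)\Big\|_2^2\tag{5}$$
for a map $\varphi$ into Euclidean space. Distortion at most $D$ implies $d(i,j)\le\|\varphi(i)-\varphi(j)\|_2^2\le D\,d(i,j)$.

On bounded-degree expanders, the mean of $\|\varphi(i)-\varphi(j)\|_2^2$ over all pairs is at most a constant times its mean over edges, while the mean of $d$ is $\Omega(\log N)$. Every kernel score therefore has distortion $\Omega(\log N)$ on these graphs. This is the argument of Linial et al. (1995).

The Resistance score can be much further from the Error distance. On two cliques of size $N/2$ joined by one edge, the effective resistance is $4/N$ within a clique and $1$ across that edge. Any multiple of $S_{\rm res}$ satisfying (2) thus has $D\ge N/4$.

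## 4 Related Work

**Proper scoring rules on graphs.** Hilfiker et al. (2026) introduce the evaluation problem studied here and identify the Resistance score as the proper counterpart of distance-based metrics on trees. Mensch et al. (2019) construct non-quadratic geometric losses from entropic optimal transport. Lipschitz proper rules also appear as a regularity class in sequential forecasting, for example in Foster and Hart (2026). We know of no earlier trade-off between fidelity to a graph metric and sensitivity that covers all proper rules.

**Smoothing.** Regularising the choice among finitely many actions is a standard way to smooth a minimum (Nesterov, 2005). Epasto et al. (2020) prove that a soft-max over $M$ options with additive error $\varepsilon$ has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\varepsilon^{-1}\log M)$, and that this is attained. This is the closest precedent for part 2 of Theorem 2.2. However, a scoring rule need not arise from a soft-max over nodes, and our guarantees must hold at all distance scales at once. The Soft-median score combines sparse Tsallis regularisation (see Blondel et al., 2020) with scale-dependent weights, as in Bubeck et al. (2017).

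**Metric embeddings.** Bourgain (1985) and Matoušek (1997) show that $N$-point metrics embed into $\ell_s$ with distortion $O(1+\log N/s)$. Proposition 6.4 adapts this phenomenon to scoring rules. Lafforgue (2008) and Mendel and Naor (2014) construct graphs that fail to embed into large classes of normed spaces. Such results do not directly apply here, since an entropy is a concave function on the simplex that need not come from a norm.

**Ingredients of the lower bound.** Lemma 5.1 is the replace-one argument from algorithmic stability (Bousquet and Elisseeff, 2002). Halving distances repeatedly through bipartite configurations goes back to Enflo (1969). Khot and Naor (2006) use quotients of binary vector spaces to obtain small non-embeddable metrics, and our choice of quotient is a Gilbert–Varshamov count. The new ingredient is a small metric space in which the stability argument can be iterated.

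## 5 Lower bounds for all proper scoring rules

### 5.1 A resampling inequality

Call $S$ *$\lambda$-stable* if $|S(p,i)-S(q,i)|\le\lambda\,\mathrm{tv}(p,q)$ for all $i,p,q$.

**Lemma 5.1.** Let $S$ be proper and $\lambda$-stable. Let $J_1,\dots,J_T$ be independent with laws $p_1,\dots,p_T$, and let $\hat p=\frac1T\sum_te_{J_t}$. Then
$$\frac1T\sum_{t=1}^TH(p_t)\le\mathbb E\,H(\hat p)+\frac\lambda T .$$

*Proof.* Obtain $\hat p^{(t)}$ from $\hat p$ by replacing $J_t$ with an independent copy. Then $\hat p^{(t)}$ is independent of $J_t$, and $\mathrm{tv}(\hat p^{(t)},\hat p)\le1/T$. By (4),
$$H(p_t)\le\mathbb E\,S(\hat p^{(t)},J_t)\le\mathbb E\,S(\hat p,J_t)+\lambda/T .$$
Average over $t$ and use $\frac1T\sum_tS(\hat p,J_t)=H(\hat p)$. ∎

We apply the lemma when each $p_t$ is spread over distant nodes, while a sample consisting of one node from each $p_t$ is concentrated.

### 5.2 A first lower bound

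One round of sampling settles the case of small distortion.

**Proposition 5.2.** Let $N$ be sufficiently large, $N^{-1/4}\le\varepsilon\le\frac12$ and $k=\lfloor\frac12\log N\rfloor$. On some connected graph with $N$ nodes, every proper rule with distortion at most $1+\varepsilon$ has sensitivity at least $k/(216\varepsilon)$.

*Proof.* Let $n=\max\{1,\lfloor1/(27\varepsilon^2)\rfloor\}$. Take nodes $x_{b,t,\tau}$ for $b\in[k]$, $t\in[n]$, $\tau\in\{\pm1\}$, and nodes $y_\sigma$ for $\sigma\in\{\pm1\}^k$. Join $y_\sigma$ to all nodes $x_{b,t,\sigma_b}$. This uses $2kn+2^k\le N$ nodes. Duplicate one $y_\sigma$ until there are $N$. Since $k\ge2$, this bipartite graph has diameter 4, and
$$d(y_\sigma,x_{b,t,\tau})=2-\sigma_b\tau,\qquad d(x_{b,t,1},x_{b,t,-1})=4 .$$

Apply Lemma 5.1 to the $kn$ uniform distributions on the pairs $\{x_{b,t,1},x_{b,t,-1}\}$. By (2), each has entropy at least 2. The sample is given by independent signs $\tau_{b,t}$. Put $Z_b=\frac1n\sum_t\tau_{b,t}$ and choose $\sigma$ with $\sigma_bZ_b=|Z_b|$. Comparing $\hat p$ with the point estimate at $y_\sigma$ through (4) and (1) gives
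$$H(\hat p)\le(1+\varepsilon)\Big(2-\frac1k\sum_b|Z_b|\Big).$$
With $\delta=\mathbb E|Z_1|$ and $\lambda=4\Lambda$, the lemma yields
$$\frac{4\Lambda}{kn}\ge(1+\varepsilon)\delta-2\varepsilon .$$

By Hölder's inequality, $\delta\ge(\mathbb EZ_1^2)^{3/2}(\mathbb EZ_1^4)^{-1/2}\ge(3n)^{-1/2}$. If $27\varepsilon^2\le1$, then $\delta\ge3\varepsilon$ and $n\ge1/(54\varepsilon^2)$, so $\Lambda\ge kn\varepsilon/4\ge k/(216\varepsilon)$. Otherwise $n=\delta=1$, so $\Lambda\ge k/8\ge k/(216\varepsilon)$. ∎

### 5.3 Iterating the argument

Because of the triangle inequality, one round can shrink distances by only a constant factor. To handle large distortion, we let the samples of one round serve as the distributions $p_t$ of the next.

Fix $m\ge1$ and a power of two $T\ge2$. We define vector spaces $Y_0\subset\dots\subset Y_m$ over $\mathbb F_2$, together with families $\mathcal A_l$ of $T$-tuples in $Y_l$. Let $Y_0=\mathbb F_2^T$, and let $\mathcal A_0$ contain a single tuple, the standard basis.

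For each $A=(a_1,\dots,a_T)\in\mathcal A_l$, take a new space $U_A$ with basis $u_{A,1},\dots,u_{A,T}$. Set
$$Y_{l+1}=Y_l\oplus\bigoplus_{A\in\mathcal A_l}U_A,\qquad A^f=\big(u_{A,t}+a_{f(t)}\big)_{t\in[T]}\quad\text{for }f:[T]\to[T].$$
Thus $A^f$ picks one point from each of $T$ translates of $A$. Let $\mathcal A_{l+1}$ consist of all the tuples $A^f$. They are distinct, so $|\mathcal A_l|=T^{lT}$.

Write $\langle A\rangle$ for the subspace of sums of an even number of entries of $A$. The next lemma says that each round doubles the distances within $Y_0$.

**Lemma 5.3.** If a nonzero $z\in Y_0$ is a sum of $k$ vectors from $\bigcup_{A\in\mathcal A_l}\langle A\rangle$, then $k\ge2^l$.

*Proof.* The case $l=0$ is clear. Consider such a sum at level $l+1$ and discard zero terms. Each remaining term has the form
$$\sum_{t\in I}u_{A,t}+\sum_{t\in I}a_{f(t)},$$
where $A\in\mathcal A_l$ and $I$ is nonempty of even size. The first sum is a nonzero vector of $U_A$, and the second lies in $\langle A\rangle\subset Y_l$.

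Group the terms by $A$. Since $z$ has no $U_A$-component, the first sums cancel within each group. Hence each nonempty group has at least two terms, and its total lies in $\langle A\rangle$. This writes $z$ as a sum of at most $k/2$ vectors at level $l$, and induction gives $k/2\ge2^l$. ∎

The space $Y_m$ is far too large for our purpose, so we pass to a quotient. Let
$$n(m,T)=2^{m+1}mT\log T,\qquad X_{m,T}=\mathbb F_2^{\,n(m,T)} .$$

**Lemma 5.4.** There are a linear map $\pi:Y_m\to X_{m,T}$ and a metric $\rho$ on $X_{m,T}$, with values in $\{0,1,\dots,2^m\}$, such that for every $x\in X_{m,T}$:

1. for $A\in\mathcal A_0$, the entries of $x+\pi(A)$ have pairwise distance $2^m$;
2. for $A\in\mathcal A_m$, the entries of $x+\pi(A)$ have pairwise distance at most 1.

*Proof.* Let $B=\{a_t+a_{t'}:A\in\mathcal A_m,\ t,t'\in[T]\}$. Then $0\in B$ and $|B|\le M:=T^{mT+2}$. Consider all vectors
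$$z+b_1+\dots+b_{2^m-1},$$
where $z$ is a sum of two distinct basis vectors of $Y_0$ and each $b_j\in B$. They are nonzero by Lemma 5.3. There are fewer than $T^2M^{2^m-1}\le M^{2^m}\le2^{n(m,T)}$ of them. A uniformly random linear map sends each one to zero with probability $2^{-n(m,T)}$, so some $\pi$ sends none of them to zero.

Let $\rho(x,y)$ be the least number of elements of $\pi(B)$ that sum to $x+y$, truncated at $2^m$. If there is no such sum, set $\rho(x,y)=2^m$. This is a translation-invariant metric. Property 1 holds by the choice of $\pi$, and property 2 by the definition of $B$. ∎

**Proposition 5.5.** Let $S$ be a proper, $\lambda$-stable rule on $X_{m,T}$ with $S(e_y,x)\le\alpha$ whenever $\rho(x,y)\le1$. Then there are $T$ points at pairwise distance $2^m$ whose uniform distribution has entropy at most $\alpha+m\lambda/T$.

*Proof.* Let $p_{x,A}$ be the empirical distribution of the tuple $x+\pi(A)$. Put $h_l=\mathbb E\,H(p_{x,A})$, where $x\in X_{m,T}$ and $A\in\mathcal A_l$ are independent and uniform.

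Fix $x$ and $A\in\mathcal A_l$ with $l<m$. Draw one point independently from each distribution $p_{x+\pi(u_{A,t}),A}$, $t\in[T]$. The resulting empirical distribution is $p_{x,A^f}$ for a uniformly random $f$. Lemma 5.1 gives
$$\frac1T\sum_{t=1}^TH\big(p_{x+\pi(u_{A,t}),A}\big)\le\mathbb E_f\,H(p_{x,A^f})+\frac\lambda T .$$
Now average over $x$ and $A$. For fixed $A$ and $t$, the point $x+\pi(u_{A,t})$ is uniform. Therefore $h_l\le h_{l+1}+\lambda/T$.

For $A\in\mathcal A_m$, apply (4) with $q$ the point mass at an entry of $x+\pi(A)$. Property 2 gives $h_m\le\alpha$. Hence $h_0\le\alpha+m\lambda/T$, and property 1 completes the proof. ∎

### 5.4 The trade-off

**Theorem 5.6.** For every sufficiently large $N$, there are a connected graph $G_N$ on $N$ nodes and an integer $R\ge\frac12\operatorname{diam}(G_N)$ with the following property. Let $S$ be a proper rule satisfying (1) and (3), where $D,\Lambda\ge1$ and
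$$D\,\Lambda\,(\log2D)^2\le2^{-19}\,\frac{\log N}{\log\log N}.\tag{6}$$
Then there is a set of at least $16\Lambda$ nodes at pairwise distance $R$ whose uniform distribution has entropy at most $R/4$. In particular, $H\big(\frac{e_i+e_j}2\big)\le R/4$ for two nodes $i,j$ at distance $R$, so $S$ violates (2).

*Proof.* Call $(m,T)$ *admissible* if $n(m,T)\le\frac14\log N$. There are at most $(\log N)^2$ admissible pairs. Let $R$ be the largest power of two not exceeding $\log N$. Then $2^m$ divides $R$ for every admissible pair.

Let $X$ be the disjoint union of the admissible spaces $X_{m,T}$. Multiply the metric on $X_{m,T}$ by $R/2^m$, and put points of different spaces at distance $R$. This is an integer-valued metric on at most $N^{1/4}(\log N)^2$ points.

Join every two points of $X$ by a new path whose length is their distance. This uses at most $R|X|^2\le N$ nodes. Attach leaves to a point of $X$ until there are $N$ nodes, and call the result $G_N$. By the triangle inequality, $d$ agrees with the given metric on $X$. Every node is within $R/2$ of $X$, so $\operatorname{diam}(G_N)\le2R$.

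Given $D$ and $\Lambda$, let $m$ be minimal with $2^m\ge8D$, and let $T$ be the least power of two with $T\ge16m\Lambda$. Then
$$2^{m+1}<32D,\qquad m\le4\log2D,\qquad T<32m\Lambda\le128\log N,$$
where the last step uses (6). Thus $\log T\le8\log\log N$, and
$$n(m,T)\le2^{17}D\Lambda(\log2D)^2\log\log N\le\tfrac14\log N .$$
So $(m,T)$ is admissible.

Restrict $S$ to $X_{m,T}$ and apply Proposition 5.5 with $\alpha=DR/2^m\le R/8$ and $\lambda=2\Lambda R$. Since $m\lambda/T\le R/8$, this gives the required set. Its uniform distribution is the average of the uniform distributions on its pairs, so concavity of $H$ gives the required pair. Condition (2) would force the entropy of that pair to be at least $R/2$. ∎

The obstruction is not tied to the form of (2). Suppose we require instead that $S(p,i)$ be at least the distance from $i$ to the support of $p$. Removing one node from the set in Theorem 5.6 changes its uniform distribution by at most $1/(16\Lambda)$ in total variation. By (3), its entropy would then be at least $7R/8$, which is again a contradiction.

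Part 2 of the next corollary dispenses with such conditions altogether.

**Corollary 5.7.** Let $S$ be a proper rule on $G_N$.

1. If $S$ has distortion at most $D$ and sensitivity at most $\Lambda$, then $D\Lambda=\Omega\big(\log N/(\log\log N)^3\big)$.
2. If $S(e_j,i)=d(i,j)$ for all $i,j$, then $S$ has sensitivity $\Omega\big((\log N)^{1/3}/\log\log N\big)$.

*Proof.* Part 1 is trivial if $D>\log N$. Otherwise it follows from the failure of (6).

For part 2, let $S$ have sensitivity at most $\Lambda$. Point estimates at the two ends of a diameter show that $\Lambda\ge1$. Propriety gives $S(p,i)\ge S(e_i,i)=0$.

Let $d(i,j)=R$, $t=1/(4\Lambda)$ and $p=(1-t)e_i+te_j$. By (3), $S(p,j)\ge R-2\Lambda Rt=R/2$, so $H(p)\ge R/(8\Lambda)$. The same holds with $i$ and $j$ exchanged, and concavity gives $H\big(\frac{e_i+e_j}2\big)\ge R/(8\Lambda)$.

The rule $4\Lambda S$ thus satisfies (1) and (3) with constants $4\Lambda$ and $4\Lambda^2$, and has entropy at least $R/2$ on every pair at distance $R$. By Theorem 5.6,
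$$16\Lambda^3(\log8\Lambda)^2>2^{-19}\log N/\log\log N,$$
which gives the claim. ∎

## 6 Strictly proper scoring rules attaining the bounds

Let $\mathcal R$ be the set of powers of two $1,2,4,\dots$ not exceeding $\operatorname{diam}(G)$.

### 6.1 The Soft-median score

Charging the distance from a median of $p$ to the true node is proper, by Section 3.1, but discontinuous. We therefore replace the median with a distribution over centres. The amount of smoothing has to adapt to the spread of $p$, so each centre also carries a radius. As in the interval score (Gneiting and Raftery, 2007), a larger radius costs a fee and makes distant misses cheaper.

Fix $0<\eta\le\frac12$, and put $\gamma=\eta/8$ and $s=2\log N\ge2$. A *ball* is a pair $b=(a_b,r_b)\in V\times\mathcal R$. There are at most $N^2$ balls. Define
$$\ell_b(i)=d(a_b,i)-\eta\min\{d(a_b,i),r_b\}+\frac{\eta r_b}4,\qquad c_b(p)=\sum_ip_i\ell_b(i).$$
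Each $\ell_b$ is 1-Lipschitz with respect to $d$. Give the balls the weights
$$\mu_b(p)=\left(\frac{\theta(p)-c_b(p)}{\gamma r_b}\right)_+^{s},\tag{7}$$
where $\theta(p)$ is the unique number for which they sum to one. Let
$$\Psi(\mu)=\frac{\gamma s}{s+1}\sum_br_b\,\mu_b^{1+1/s},\qquad S_0(p,i)=\sum_b\mu_b(p)\,\ell_b(i)+\Psi(\mu(p)).$$

**Definition 6.1.** The *Soft-median score* is
$$S^\eta_{\rm med}(p,i)=S_0(p,i)+\frac\eta2\,\mathrm{Br}(p,i)-\frac\eta4-\frac{\gamma s}{s+1}.$$

Call $b$ *active* at $p$ if $\mu_b(p)>0$. The weight of a small ball can change quickly with $p$. The next lemma shows that two small balls can only be active together if they are close.

**Lemma 6.2.** If $b$ and $b'$ are active at $p$, then $d(a_b,a_{b'})<4\max\{r_b,r_{b'}\}$.

*Proof.* Suppose not, and let $\delta=d(a_b,a_{b'})$. Every node is at distance at least $\delta/2$ from one of the two centres. Without loss of generality, the nodes at distance at least $\delta/2\ge2r_b$ from $a_b$ carry mass at least $\frac12$. Then $b''=(a_b,2r_b)$ is a ball, and
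$$c_{b''}\le c_b-\frac{\eta r_b}2+\frac{\eta r_b}4=c_b-2\gamma r_b .$$
Since $\mu_{b''}\le1$, equation (7) gives $\theta\le c_{b''}+2\gamma r_b\le c_b$. So $b$ is not active, a contradiction. ∎

**Theorem 6.3.** On every connected graph, $S^\eta_{\rm med}$ is strictly proper and satisfies, for all $i,j,p,q$:

1. $S^\eta_{\rm med}(e_j,i)=d(i,j)$;
2. $S^\eta_{\rm med}(p,i)+S^\eta_{\rm med}(p,j)\ge(1-\eta)\,d(i,j)$;
3. $|S^\eta_{\rm med}(p,i)-S^\eta_{\rm med}(q,i)|\le600\,\eta^{-1}\log N\cdot\mathsf W(p,q)$.

*Proof.* By (7),
$$c_b+\partial_b\Psi(\mu(p))=c_b+(\theta-c_b)_+\ge\theta,\tag{8}$$
with equality for active $b$. These are the optimality conditions for minimising the convex function $\sum_b\mu_bc_b(p)+\Psi(\mu)$ over distributions $\mu$ on balls. By Section 3.1, $S_0$ is proper and $S^\eta_{\rm med}$ is strictly proper.

*Part 1.* Let $p=e_j$. The ball $(j,1)$ has $c_b=\eta/4$. Every other ball has $r_b\ge2$ or $a_b\ne j$, and hence $c_b\ge\eta/2$. So $\theta=\eta/4+\gamma=3\eta/8$, and all the weight is on $(j,1)$. Thus
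$$S_0(e_j,i)=d(i,j)-\eta\mathbf 1_{i\ne j}+\frac\eta4+\frac{\gamma s}{s+1}.$$
The remaining terms of Definition 6.1 cancel everything except $d(i,j)$.

*Part 2.* For $i=j$, use propriety and part 1. Since $\ell_b(i)\ge(1-\eta)d(a_b,i)+\eta/4$ and $\Psi\ge0$,
$$S^\eta_{\rm med}(p,i)\ge(1-\eta)\sum_b\mu_b\,d(a_b,i)+\frac\eta2\mathrm{Br}(p,i)-\gamma .$$
For $i\ne j$, the two scores therefore sum to at least $(1-\eta)d(i,j)+\eta/2-2\gamma\ge(1-\eta)d(i,j)$.

*Part 3.* The sum of the right-hand sides of (7) is continuously differentiable, with positive $\theta$-derivative at the solution. By the implicit function theorem, $\theta$ and $\mu$ are continuously differentiable in $p$. We differentiate along $p+t(q-p)$, $t\in[0,1]$, and write $\mathsf W=\mathsf W(p,q)$.

Because $\ell_b$ is 1-Lipschitz, $|\dot c_b|\le\mathsf W$. Moreover,
$$\dot\mu_b=w_b(\dot\theta-\dot c_b),\qquad w_b=\frac{s\,\mu_b^{1-1/s}}{\gamma r_b}.$$
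Since $\sum_b\dot\mu_b=0$, the number $\dot\theta$ is a weighted average of the $\dot c_b$. Hence $|\dot\mu_b|\le2w_b\mathsf W$, which vanishes for inactive balls.

At a given $t$, put $g_b=\ell_b(i)-c_b$ and let $b^*$ be an active ball of smallest radius. By (8) and $\sum_b\dot\mu_b=0$,
$$\dot S_0=\sum_{b\text{ active}}\dot\mu_b\,(g_b+\theta)=\sum_{b\text{ active}}\dot\mu_b\,(g_b-g_{b^*}).$$
Now $g_b-g_{b^*}$ is a value of the function $\ell_b-\ell_{b^*}$ minus an average of that function. It is therefore bounded by the oscillation of that function. By Lemma 6.2,
$$|g_b-g_{b^*}|\le2d(a_b,a_{b^*})+\eta(r_b+r_{b^*})\le9r_b .$$
The factor $r_b$ cancels the one in $w_b$. Hölder's inequality gives $\sum_b\mu_b^{1-1/s}\le(N^2)^{1/s}=2$, so
$$|\dot S_0|\le\frac{18s}\gamma\,\mathsf W\sum_b\mu_b^{1-1/s}\le\frac{576\log N}\eta\,\mathsf W .$$
Integrate over $t$. The Brier term changes by at most $2\eta\,\mathrm{tv}(p,q)\le\mathsf W$, which completes the proof. ∎

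Given the distance matrix, evaluating the score takes $O(N^2\log N)$ operations and the solution of one monotone scalar equation.

### 6.2 The $\ell_s$-scores

If more distortion is acceptable, the sensitivity can be reduced.

**Proposition 6.4.** For every $s\ge2$, every connected graph admits a strictly proper rule with sensitivity at most $16s$ and distortion at most $224\,(1+s^{-1}\log N)\log s$. For $s=2$, it is a kernel score.

*Proof.* Write $\|\cdot\|$ for the $\ell_s$-norm on $\mathbb R^V$ and $\|\cdot\|_*$ for its dual, and let $\Phi(x)=\|x\|^2$. We use the standard facts that $\Phi$ is strictly convex and
$$\langle\nabla\Phi(x),x\rangle=2\Phi(x),\qquad\|\nabla\Phi(x)\|_*=2\|x\|,\qquad\|\nabla\Phi(x)-\nabla\Phi(y)\|_*\le2(s-1)\|x-y\| .$$
The last is the 2-uniform smoothness of $\ell_s$ (Ball et al., 1994).

*One scale.* Put $h=1+s^{-1}\log N$. For $r\in\mathcal R$, define vectors $\psi(i),\varphi(i)\in\mathbb R^V$ by
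$$\psi_a(i)=2^{-h\min\{1,\,2d(a,i)/r\}}-2^{-h},\qquad\varphi(i)=\psi(i)/\|\psi(i)\| .$$
The vector with all entries $2^{-h}$ has norm $\frac12$, and $\|\psi(i)\|\ge\psi_i(i)\ge\frac12$. With $\beta=2h\,d(i,j)/r$, we have $|\psi_a(j)-\psi_a(i)|\le(2^\beta-1)(\psi_a(i)+2^{-h})$. If $\beta\le1$, then $2^\beta-1\le\beta$, and so
$$\delta:=\|\varphi(i)-\varphi(j)\|\le\frac{2\|\psi(i)-\psi(j)\|}{\|\psi(i)\|}\le4\beta .$$
The bound $\delta\le4\beta$ is trivial if $\beta>1$.

Let $x_p=\sum_jp_j\varphi(j)$, and let $S_r(p,i)$ be the Bregman divergence
$$S_r(p,i)=\Phi(\varphi(i))-\Phi(x_p)-\langle\nabla\Phi(x_p),\varphi(i)-x_p\rangle=1+\Phi(x_p)-\langle\nabla\Phi(x_p),\varphi(i)\rangle .$$
It is nonnegative. Under $q$, the excess expected score of $p$ is the Bregman divergence of $x_q$ from $x_p$, so $S_r$ is proper. For $r=1$ we have $\varphi(i)=e_i$, so $S_1$ is strictly proper. Our rule is $S=\sum_{r\in\mathcal R}2rS_r$. For $s=2$, it has the form (5).

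*Sensitivity.* We have $\|x_p\|,\|x_q\|\le1$ and $\|x_p-x_q\|\le2\,\mathrm{tv}(p,q)$. Hence $|S_r(p,i)-S_r(q,i)|\le4s\,\mathrm{tv}(p,q)$. Now use $\sum_r2r\le4\operatorname{diam}(G)$.

*Condition (2).* For $i\ne j$, choose $r\in\mathcal R$ with $r\le d(i,j)<2r$. Then $\varphi(i)$ and $\varphi(j)$ have disjoint supports. Propriety at $(e_i+e_j)/2$ gives
$$S_r(p,i)+S_r(p,j)\ge2\Big(1-\Phi\Big(\frac{\varphi(i)+\varphi(j)}2\Big)\Big)=2\big(1-2^{2/s-2}\big)\ge1 .$$
Thus $S(p,i)+S(p,j)\ge2r>d(i,j)$.

*Condition (1).* We have $S_r(e_j,i)=\langle\nabla\Phi(\varphi(j)),\varphi(j)-\varphi(i)\rangle\le2\delta\le4$. Smoothness also gives $S_r(e_j,i)\le s\delta^2$. With $\kappa=8h\,d(i,j)$ we have $\delta\le\kappa/r$, so
$$rS_r(e_j,i)\le\min\{4r,\ 2\kappa,\ s\kappa^2/r\}.$$
Use these three bounds for $r\le\kappa$, $\kappa<r\le s\kappa$ and $r>s\kappa$, respectively. The sum over $r$ is at most $8\kappa+2\kappa(1+\log s)+2\kappa\le14\kappa\log s$. Therefore $S(e_j,i)\le224\,h\log s\cdot d(i,j)$. ∎

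*Proof of Theorem 2.2.* The lower bounds follow from Theorem 5.6 and Proposition 5.2.

For $0<\varepsilon\le1$, put $\eta=\varepsilon/(1+\varepsilon)$. By Theorem 6.3, $(1+\varepsilon)S^\eta_{\rm med}$ has distortion at most $1+\varepsilon$ and sensitivity at most $2400\,\varepsilon^{-1}\log N$. This proves the upper bound in part 2. Taking $\varepsilon=1$ also proves it in part 1 when $D\le448\log\log N$.

For larger $D\le\log N$, apply Proposition 6.4 with $s=448\,D^{-1}\log N\log\log N$. Then $2\le s\le\log N$, so the distortion is at most $448\,s^{-1}\log N\log\log N=D$. ∎

### 6.3 Graphs of large girth

One might expect expanders to replace the graphs of Section 5. The next result, proved in Appendix A, shows that expansion alone is not enough.

**Proposition 6.5.** Every connected graph of finite girth $g$ admits a strictly proper rule with distortion $O(\operatorname{diam}(G)/g)$ and sensitivity $O(1)$.

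The fixed-degree Ramanujan graphs of Lubotzky et al. (1988) are expanders whose girth and diameter are both $\Theta(\log N)$. They therefore admit a strictly proper rule with bounded distortion and sensitivity, although every kernel score on them has distortion $\Omega(\log N)$.

### 6.4 Comparison of scores

| Score (suitably rescaled) | Graphs | Proper | Distortion | Sensitivity |
|---|---|---|---|---|
| Average Error distance | all | no | $1$ | $1$ |
| Resistance score | trees | strictly | $\le2$ | $\le4$ |
| Resistance score | two joined cliques | strictly | $\ge N/4$ | – |
| Any proper kernel score | expanders | yes | $\Omega(\log N)$ | – |
| **Soft-median score** | all | strictly | $\le1+\varepsilon$ | $O(\varepsilon^{-1}\log N)$ |
| **$\ell_s$-score** | all | strictly | $O((1+s^{-1}\log N)\log s)$ | $\le16s$ |
| **Proposition 6.5** | girth $g$ | strictly | $O(\operatorname{diam}(G)/g)$ | $O(1)$ |

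## 7 Discussion

**Scope and limitations.** Our lower bounds concern the worst graph of each size, and the constants are not optimised. Theorem 5.6 rules out a uniform guarantee, but gives no numerical restriction at practical graph sizes. We also take shortest-path distance as the intended notion of proximity. If effective resistance is the relevant notion, the distortion of the Resistance score is not a defect.

**Choice of scoring rule.** When bounded sensitivity is required, the kernel score of Proposition 6.4 has nearly the best worst-case distortion of any proper rule. When bounded distortion is required, kernel scores do not suffice. The Soft-median score then has optimal worst-case sensitivity up to a factor $O(\log\log N)$, and up to a constant in the range of part 2 of Theorem 2.2.

**Extensions and future work.** Two gaps remain. We do not determine the powers of $\log D$ and $\log\log N$ in part 1 of Theorem 2.2. If only $S(e_j,i)=d(i,j)$ is required, without (2), our bounds on the worst-case optimal sensitivity are $(\log N)^{1/3-o(1)}$ and $O(\log N)$. It would also be useful to characterise the graph families that admit bounded distortion and bounded sensitivity together.

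## 8 Conclusion

On trees, the Resistance score makes the Error distance proper at constant cost. On general graphs no proper rule does so: the best attainable product of distortion and sensitivity is $(\log N)^{1+o(1)}$ in the worst case. Within this limit, non-quadratic rules improve substantially on kernel scores. In particular, the Error distance has an exact, strictly proper extension with logarithmic sensitivity on every connected graph.

## References

- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- M. Blondel, A. Martins and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.
- J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.
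- X. Chen, Q. Wang and G. Yu. The maximal coarse Baum–Connes conjecture for spaces which admit a fibred coarse embedding into Hilbert space. *Adv. Math.*, 2013.
- P. Enflo. On a problem of Smirnov. *Ark. Mat.*, 1969.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- D. Foster and S. Hart. Proper calibeating. arXiv:2605.26703, 2026.
- T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.
- L. Hilfiker, N. Cincera Brack and M. Sterchi. Strictly proper scoring rules for node selection tasks on graphs. arXiv:2611.03274, 2026.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
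- V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.*, 2008.
- N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
- J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 1997.
- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 2014.
- A. Mensch, M. Blondel and G. Peyré. Geometric losses for distributional learning. *ICML*, 2019.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.

## Appendix A: Proof of Proposition 6.5

At each scale, the rule uses a barycentre of $p$ when $p$ is concentrated and charges a constant otherwise. Barycentres in trees are stable (Sturm, 2003), and only tree-like neighbourhoods matter here. Using large girth locally in this way is analogous to the fibred embeddings of Chen et al. (2013).

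**One scale.** Let $\Gamma$ be the metric graph obtained by treating each edge as a unit interval. Fix $0<r\le g/10$. For now, measure lengths in units of $r$, so that the girth is at least 10. Define
$$\chi(t)=1-\cos(\pi\min\{t,1\}),\qquad F_p(a)=\sum_ip_i\,\chi(d(a,i))\quad(a\in\Gamma).$$
Let $a_p$ minimise $F_p$, and let $m_p$ be the minimum. Put $\kappa=1/200$, $w_p=(1-m_p/\kappa)_+$ and
$$S_r(p,i)=w_p\,\chi(d(a_p,i))+\frac\kappa2(1-w_p)^2 .$$
The pair $(a_p,w_p)$ minimises $wF_p(a)+\frac\kappa2(1-w)^2$ over $\Gamma\times[0,1]$. Hence $S_r$ is proper. It is also nonnegative.

We claim that if $m_p\le\kappa$, then for every $b\in\Gamma$,
$$F_p(b)-m_p\ge\delta^2/50,\qquad\text{where }\delta=\min\{d(a_p,b),1\}.\tag{9}$$

If $\delta\ge\frac16$, every node is at distance at least $\frac1{12}$ from $a_p$ or from $b$. So $F_p(b)+m_p\ge\chi(\frac1{12})>0.03$, and $F_p(b)-m_p\ge0.03-2\kappa=\frac1{50}$.

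If $\delta<\frac16$, let $a(t)$, $t\in[0,\delta]$, be the geodesic from $a_p$ to $b$. A node at distance more than 2 from $a_p$ contributes a constant to $F_p(a(t))$. The ball of radius 2 about $a_p$ is isometric to a tree, because geodesics between its points stay in the acyclic ball of radius 4. For a node $i$ in this ball, $d(a(t),i)=|t-t_i|+c_i$ for some $t_i$ and $c_i\ge0$.

Since $\chi$ is nondecreasing and continuously differentiable, $t\mapsto\chi(d(a(t),i))$ has distributional second derivative at least $-\pi^2$. If $d(a_p,i)\le\frac16$, the argument of $\chi$ stays below $\frac13$, and this derivative is at least $\pi^2/2$. The nodes with $d(a_p,i)>\frac16$ have total mass at most $\kappa/\chi(\frac16)\le8\kappa$. Hence $F_p(a(t))$ has second derivative at least $\pi^2(\frac12-12\kappa)\ge4$. It is minimal at $t=0$, so $F_p(b)-m_p\ge2\delta^2$. This proves (9).

**Stability.** If $m_p,m_q\ge\kappa$, then $S_r(p,i)=S_r(q,i)=\kappa/2$. Otherwise, assume $m_p<\kappa$ and take $b=a_q$ in (9). We have $F_q(a_q)\le F_q(a_p)$ and $|\chi(d(a_q,i))-\chi(d(a_p,i))|\le\pi\delta$, so
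$$\frac{\delta^2}{50}\le\sum_i(p_i-q_i)\big(\chi(d(a_q,i))-\chi(d(a_p,i))\big)\le2\pi\delta\,\mathrm{tv}(p,q).$$
Thus $\delta\le100\pi\,\mathrm{tv}(p,q)$. Also $|w_p-w_q|\le|m_p-m_q|/\kappa\le2\,\mathrm{tv}(p,q)/\kappa$. It follows that $S_r$ is $\lambda$-stable for an absolute constant $\lambda$.

**Summing the scales.** Return to the original units and set
$$S=\mathrm{Br}+\frac{10\operatorname{diam}(G)}{\kappa g}\sum_rr\,S_r,\qquad r\in\{2^{-k}g/10:k=0,1,2,\dots\}.$$
This rule is strictly proper. Since $\sum_rr=g/5$, it has sensitivity $O(1)$.

For $p=e_j$ we have $a_p=j$ and $w_p=1$, so $S_r(e_j,i)\le\min\{2,\ \pi^2d(i,j)^2/(2r^2)\}$. Hence $\sum_rrS_r(e_j,i)=O(d(i,j))$. As $g\le3\operatorname{diam}(G)$, condition (1) holds with $D=O(\operatorname{diam}(G)/g)$.

Finally, let $i\ne j$ and take the largest scale $r\le d(i,j)$. Then
$$r\ge\min\Big\{\frac{d(i,j)}2,\frac g{10}\Big\}\ge\frac{g\,d(i,j)}{10\operatorname{diam}(G)} .$$
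One of $i,j$ is at distance at least $r/2$ from $a_p$, and $\chi(\frac12)=1$. Therefore $S_r(p,i)+S_r(p,j)\ge w_p+\kappa(1-w_p)^2\ge\kappa$, which gives (2). ∎
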